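# The cost of globalizing a nonsmooth Newton method with bounded Newton paths

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider equations $h(x)=0$, where $h$ is a homeomorphism of $\mathbb R^n$ with Lipschitz constant 1 whose Newton path from each point $x$ has speed at most $\kappa\|h(x)\|$. No regularity of derivatives is assumed. For $n\ge3$ we show that the worst-case number of evaluations needed to halve the residual is $\kappa^{(1+o(1))(n-1)}$ as $\kappa\to\infty$, uniformly in $n$. The upper bound is attained by a deterministic method using only residual norms. The lower bound holds for randomized methods that see all derivatives, and for $C^\infty$ diffeomorphisms. If $h$ is in addition a gradient, then $O(\kappa^2)$ evaluations suffice in every dimension, although $h^{-1}$ need not be Lipschitz. Both methods retain superlinear convergence when Kummer's conditions hold and the Newton equations are solvable. We apply the second method to Kojima functions of $C^{1,1}$ programs.

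**Keywords** Nonsmooth Newton method · Global convergence · Path search · Oracle complexity · Kojima function

## 1 Introduction

Global convergence theorems for Newton's method usually combine two hypotheses. The first says that Newton directions or paths exist and stay bounded. The second says that the local model of the equation is accurate uniformly along the iterates (Pang 1990; Ralph 1994; Facchinei and Pang 2003). In the path search of Bütikofer (2008) the second hypothesis is his technical condition (8), which we call (TC). He announces, without proof, that for complementarity problems (TC) can be dropped when the paths have bounded Lipschitz constants, and he expects that it can be dropped for all generalized Kojima functions with $C^1$ data.

This raises a question about all algorithms: what does globalization cost if only the first hypothesis is kept? We answer it for the following class. All norms are Euclidean.

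**Definition 1** For $\kappa\ge1$, let $\mathcal H_n(\kappa)$ be the set of homeomorphisms $h$ of $\mathbb R^n$ with Lipschitz constant at most 1 such that, for every $x$, the *Newton path*
$$q_x(\tau)=h^{-1}\big((1-\tau)h(x)\big),\qquad \tau\in[0,1],$$
has Lipschitz constant at most $\kappa\|h(x)\|$.

The path is only assumed to exist, and our algorithms never compute it. Each such $h$ has a unique zero $x^*$, and
$$\|h(x)\|\le\|x-x^*\|\le\kappa\|h(x)\|. \tag{1}$$
After scaling, every bi-Lipschitz homeomorphism and every positively homogeneous Lipschitz homeomorphism lies in some $\mathcal H_n(\kappa)$. A $C^1$ diffeomorphism lies in $\mathcal H_n(\kappa)$ exactly when
$$\|Dh(x)\|\le1,\qquad \|Dh(x)^{-1}h(x)\|\le\kappa\|h(x)\|\qquad\forall x, \tag{2}$$
because $\dot q_x=-Dh(q_x)^{-1}h(q_x)/(1-\tau)$. So for smooth maps we assume just that the Newton step is bounded by a multiple of the residual.

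In Sect. 2 we give an algorithm that converges on all of $\mathcal H_n(\kappa)$. For $n,\kappa\ge2$ it halves the residual with $(C\kappa\log\kappa)^{n-1}\log\kappa$ evaluations. If $h$ is a gradient, it needs only $300\kappa^2$. In Sect. 3 we prove that for $n\ge3$ every method needs at least $\frac12(\kappa/C)^{n-1}$ evaluations in general. Here $C$ is an absolute constant. Section 4 treats Kojima functions and shows by an example that the announced result fails as stated. Section 5 compares our results with earlier work and says what remains open.

### 1.1 Newton's method

We use the framework of Kummer (1988); see Klatte and Kummer (2002, Chap. 10). A multifunction $Gh(x,u)$ serves as a generalized directional derivative, and an exact Newton step at $x$ is a solution $u$ of
$$0\in h(x)+Gh(x,u). \tag{3}$$
The local theory rests on two conditions. They are required for all $u$ and all $x$ near $x^*$, with a fixed $c>0$ and the closed unit ball $\mathbb B$:
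$$\|v\|\ge c\|u\|\quad\forall v\in Gh(x,u), \tag{CI}$$
$$h(x)+Gh(x,u)\subset Gh(x,x+u-x^*)+o(x-x^*)\mathbb B. \tag{CA}$$
If $u$ solves (3), then (CA) gives an element of $Gh(x,x+u-x^*)$ of norm at most $o(x-x^*)$. Hence (CI) yields
$$c\|x+u-x^*\|\le o(x-x^*). \tag{4}$$

## 2 A globalized algorithm

Throughout this section $h\in\mathcal H_n(\kappa)$ and $\Theta=\|h\|$.

### 2.1 The algorithm

Let $x_0\in\mathbb R^n$ be given.

**Step 1** Set $k=0$.

**Step 2** If $h(x_k)=0$, stop.

**Step 3** If (3) has a solution at $x_k$, choose one, $u$. If $\Theta(x_k+u)\le\frac12\Theta(x_k)$, set $x_{k+1}=x_k+u$ and go to Step 5.

**Step 4** Compute $x_{k+1}$ from $x=x_k$ by Procedure A or, if $h$ is a gradient, by Procedure B.

**Step 5** Set $k\leftarrow k+1$ and go to Step 2.

Step 3 may be omitted without affecting global convergence. Procedure A encloses the end of a descent path by walls that the path cannot cross.

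**Procedure A** Put
$$m=\lceil\log_4(12\kappa)\rceil,\qquad \lambda=\frac1{4m\kappa},\qquad R_j=3\kappa\,4^{-j}\,\Theta(x).$$
Start with $z_0=x$, $K_0=x+R_0\mathbb B$ and $\Theta_0=\Theta+\frac1{2\kappa}\|\cdot-x\|$. For $j=0,\dots,m-1$ do the following.

1. Choose a maximal $R_j/8$-separated subset $\mathcal A$ of $K_j$.
2. For each $a\in\mathcal A$, evaluate $\Theta$ on a maximal $\lambda R_j/32$-separated subset of the wall $\{y\in K_j:\|y-a\|=R_j/4\}$.
3. Let $z_{j+1}$ minimize $\Theta_j$ among these points and $z_j$.
4. Choose $a\in\mathcal A$ with $\|z_{j+1}-a\|\le R_j/8$, and put
$$K_{j+1}=K_j\cap(a+R_{j+1}\mathbb B),\qquad \Theta_{j+1}=\Theta_j+\lambda\|\cdot-z_{j+1}\|.$$

Return $z_m$.

Procedure B searches along a polygonal path on which the residual need not decrease monotonically. It does not use $\kappa$.

**Procedure B** Put $p_0=x$ and
$$p_{j+1}=p_j-\tfrac14\Big[h\big(p_j+\tfrac13h(p_j)\big)-h(p_j)\Big]. \tag{5}$$
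Return the first $p_j$ with $\Theta(p_j)\le\frac12\Theta(x)$.

### 2.2 Auxiliary results

**Proposition 1** (Trapping) *Procedure A returns a point with $\Theta(z_m)\le\frac12\Theta(x)$. It uses at most $2nm\,17^n(65m\kappa)^{n-1}$ evaluations.*

*Proof* The functions $\Theta_j-\Theta$ have Lipschitz constant at most $\frac1{2\kappa}+m\lambda=\frac3{4\kappa}$. In particular $\Theta_j$ is 2-Lipschitz. We claim that $z_j\in K_j$ and
$$\Theta_j(y)>\Theta_j(z_j)\qquad\forall y\in\partial K_j. \tag{6}$$
For $j=0$ the left side is at least $\frac32\Theta(x)$, so (6) holds.

Assume (6) for $j$. Clearly $z_{j+1}\in K_{j+1}$. A point $y\in\partial K_{j+1}$ lies in $\partial K_j$ or on the wall belonging to the chosen $a$. In the first case,
$$\Theta_{j+1}(y)\ge\Theta_j(y)>\Theta_j(z_j)\ge\Theta_j(z_{j+1})=\Theta_{j+1}(z_{j+1}).$$
In the second case, $y$ is within $\lambda R_j/32$ of an evaluated point, and $\|y-z_{j+1}\|\ge R_j/8$. Therefore
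$$\Theta_{j+1}(y)\ge\Theta_j(z_{j+1})-\frac{\lambda R_j}{16}+\frac{\lambda R_j}8>\Theta_{j+1}(z_{j+1}).$$
This proves (6).

So $\Theta_m$ attains its minimum over $K_m$ at an interior point $\bar x$. Suppose that $h(\bar x)\ne0$. Along the Newton path from $\bar x$ we have
$$\Theta_m(q_{\bar x}(\tau))-\Theta_m(\bar x)\le-\tau\Theta(\bar x)+\tfrac3{4\kappa}\,\kappa\tau\,\Theta(\bar x)<0,$$
which is impossible for small $\tau>0$. Hence $h(\bar x)=0$ and $\Theta(z_m)\le2R_m\le\frac12\Theta(x)$.

Comparing volumes gives $|\mathcal A|\le17^n$. It also shows that a $d$-separated subset of a sphere of radius $\rho\ge d$ has at most $2n(1+2\rho/d)^{n-1}$ points. In our case $2\rho/d=64m\kappa$. □

For gradients, the bound on Newton paths controls the variation of $f$ in all directions. This is the key fact behind Procedure B.

**Lemma 1** (Two-point inequality) *If $h=\nabla f\in\mathcal H_n(\kappa)$, then for all $x,x'$*
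$$|f(x)-f(x')|\le\kappa\,\max\{\|h(x)\|,\|h(x')\|\}\,\|h(x)-h(x')\|. \tag{7}$$

*Proof* Let $g=h^{-1}$ and $\varphi(y)=\langle y,g(y)\rangle-f(g(y))$. We first show that $\varphi\in C^1$ and $\nabla\varphi=g$. This needs an argument, because $g$ is merely continuous.

For $x=g(y)$ and $x'=g(y')$ we have
$$\big|\varphi(y')-\varphi(y)-\langle y'-y,x'\rangle\big|=\big|f(x')-f(x)-\langle h(x),x'-x\rangle\big|\le\tfrac12\|x'-x\|^2. \tag{8}$$
Fix a unit vector $e$, and let $\Pi$ be the projection onto $e^\perp$. Apply the coarea formula (Evans and Gariepy 1992, Sect. 3.4) to the Lipschitz map $\Pi\circ h$. It shows that for almost every $z\in e^\perp$ the preimage of the line $z+\mathbb Re$ has finite one-dimensional Hausdorff measure in each ball. For such $z$ the injective curve $s\mapsto g(z+se)$ has finite length on compact intervals. For $n=1$ the same holds by monotonicity.

Now sum (8) over a partition of $[s_0,s_1]$. The total error is at most the length of the curve times its largest increment, so it tends to zero with the mesh. We obtain
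$$\varphi(z+s_1e)-\varphi(z+s_0e)=\int_{s_0}^{s_1}\langle g(z+se),e\rangle\,ds.$$
By continuity this holds for every $z$. Since $e$ was arbitrary, $\nabla\varphi=g$.

For $0<t<1$ define
$$\varphi_t(y)=\frac{\varphi(y)-\varphi(ty)/t}{1-t}.$$
Its gradient is $(g(y)-g(ty))/(1-t)$, which has norm at most $\kappa\|y\|$ by Definition 1. Thus $\varphi_t$ is $\kappa\rho$-Lipschitz on $\rho\mathbb B$. As $t\uparrow1$,
$$\varphi_t(y)\to\langle y,g(y)\rangle-\varphi(y)=f(g(y)).$$
So $f\circ g$ is $\kappa\rho$-Lipschitz on $\rho\mathbb B$, which is (7). □

**Proposition 2** (Descent for gradients) *If $h=\nabla f\in\mathcal H_n(\kappa)$, then the points (5) satisfy*
$$\|h(p_j)\|^2\le2\Big(1-\frac1{67\kappa^2}\Big)^j\|h(p_0)\|^2.$$

*Proof* Put $w(x)=x+\frac13h(x)$ and
$$V(x)=f(w(x))-f(x)-\tfrac16\|h(x)\|^2.$$
Since $h$ is 1-Lipschitz,
$$\tfrac5{18}\|h(x)\|^2\le f(w(x))-f(x)\le\tfrac7{18}\|h(x)\|^2,$$
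and consequently
$$\tfrac19\|h(x)\|^2\le V(x)\le\tfrac29\|h(x)\|^2. \tag{9}$$
Let $d=h(w(x))-h(x)$. We have $\|h(w(x))\|\le\frac43\|h(x)\|$, so (7) applied to $x$ and $w(x)$ gives
$$\|d\|\ge\frac5{24\kappa}\|h(x)\|,\qquad\text{hence}\qquad \|d\|^2\ge\frac{25}{128\kappa^2}V(x). \tag{10}$$

Now let $u=-d/4$ and $b=h(x+u)-h(x)$. Then $\|b\|\le\|u\|$ and $w(x+u)-w(x)=u+b/3$. Expanding $f$ at $w(x)$ and at $x$, we get
$$\begin{aligned}
V(x+u)-V(x)&\le\langle h(w(x)),u+\tfrac b3\rangle+\tfrac12\|u+\tfrac b3\|^2-\langle h(x),u\rangle+\tfrac12\|u\|^2-\tfrac13\langle h(x),b\rangle\\
&=\langle d,u+\tfrac b3\rangle+\tfrac12\|u+\tfrac b3\|^2+\tfrac12\|u\|^2\\
&\le\Big(-\frac16+\frac{25}{288}\Big)\|d\|^2\le-\frac1{13}\|d\|^2.
\end{aligned}$$
With (10) this yields $V(p_{j+1})\le(1-\frac1{67\kappa^2})V(p_j)$. The assertion follows from (9). □

*Remark 1* Let $r=\|h(p_0)\|$. If $h=\nabla f$ is a locally Lipschitz homeomorphism, the proof uses the Lipschitz constant only on $x^*+3\kappa r\,\mathbb B$. It uses the bound on Newton paths only at points with $\|h\|\le2r$.

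### 2.3 Global convergence

**Theorem 1** (Global convergence) *Let $h\in\mathcal H_n(\kappa)$. From every starting point the algorithm stops at $x^*$ or converges to it, and*
$$\|x_k-x^*\|\le\kappa\,2^{-k}\|h(x_0)\|.$$
*There is an absolute constant $C$ such that one iteration uses at most one solution of (3) and*

*(i) at most $(C\kappa\log\kappa)^{n-1}\log\kappa$ evaluations of $\|h\|$ with Procedure A, if $n,\kappa\ge2$;*

*(ii) at most $300\kappa^2$ evaluations of $h$ with Procedure B, if $h$ is a gradient.*

*Proof* By Propositions 1 and 2 each iteration halves the residual, and (1) gives the estimate. The count in (i) follows from Proposition 1. Procedure B stops after at most $\lceil140\kappa^2\rceil$ steps, because $67\ln8<140$. Each step takes two evaluations. □

### 2.4 Superlinear and quadratic convergence

**Theorem 2** (Local convergence) *Let $h\in\mathcal H_n(\kappa)$, let (CI) and (CA) hold, and let (3) be solvable at all points near $x^*$. Then Step 3 accepts the Newton step for all large $k$, and the convergence is superlinear. It is quadratic if $o(x-x^*)=O(\|x-x^*\|^2)$ in (CA).*

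*Proof* By Theorem 1, $x_k\to x^*$. By (1) and (4),
$$\Theta(x_k+u)\le c^{-1}o(x_k-x^*),\qquad \|x_k-x^*\|\le\kappa\,\Theta(x_k).$$
So the test in Step 3 is passed for large $k$, and (4) gives the rates. □

## 3 A lower bound

A *local method* chooses points $x_1,x_2,\dots$ adaptively, possibly at random. At each point it learns the germ of $h$. It therefore knows the value, all derivatives and every generalized derivative there. Its computations are unrestricted, and its output counts as one of its queries. Line search, path search and trust region methods built on such derivatives are local methods.

**Theorem 3** (Lower bound) *There is an absolute constant $C$ with the following property. Let $n\ge3$, $\kappa\ge1$, $\varepsilon\in(0,1)$ and $k\in\mathbb N$. Then there is a probability distribution on the $C^\infty$ diffeomorphisms in $\mathcal H_n(\kappa)$ such that every local method satisfies*
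$$\Pr\Big[\min_{i\le k}\|h(x_i)\|\le\varepsilon\|h(0)\|\Big]\le k\,(C/\kappa)^{n-1}.$$

We shall take $h$ to be a multiple of $T\circ\Psi$. The map $\Psi$ preserves the spheres about the origin. On each sphere that is not too small, it squeezes everything except a cap of radius about $1/\kappa$ into a region where the residual is large. As the radius grows, the cap moves slowly along a random path. The map $T$ is known to the method. It makes the Newton direction radial in the squeezed region, so that the squeezing does not lengthen the Newton step.

Fix a unit vector $e$. On the unit sphere we use angular distance, and $\operatorname{cap}(u,\vartheta)$ is the closed cap with centre $u$ and radius $\vartheta$. Let $P=\operatorname{cap}(-e,\pi/4)$. Fix a nondecreasing $C^\infty$ function $\beta$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$.

### 3.1 The outer map

**Lemma 2** *There is an absolute constant $C_0\ge1$ such that for each $\rho\in(0,\frac14]$ there is a $C^\infty$ diffeomorphism $T$ of $\mathbb R^n$ with the following properties, where $v(y)=-DT(y)^{-1}T(y)$.*

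*(i) $T(0)=-e$, and $\|T(y)\|\ge1-\langle y,e\rangle$ for all $y$.*

*(ii) $\|DT(y)\|\le C_0$ and $\|v(y)\|\le C_0\|T(y)\|$ for all $y$.*

*(iii) $v(y)$ is parallel to $y$ if $\|y\|\ge3\rho$ and $y/\|y\|\in P$.*

*Proof* Write $y=-te+w$ with $w\perp e$, and let $s=\|w\|$. For $t>0$ put
$$a(t)=1-\beta\Big(\frac t\rho-1\Big)\Big(1-\frac{\rho(1+t)}{2t}\Big).$$
Then $0<a\le1$ and $|a'|\le C_1a/t$ with an absolute constant $C_1$. Moreover $a=1$ for $t\le\rho$, and $a=\rho(1+t)/(2t)$ for $t\ge2\rho$.

Let $\chi(\xi)=1-\beta(\xi-1)$. Define
$$\mu(t,s)=1-\chi(s/t)\,(1-a(t))\quad\text{for }t>0,\qquad \mu=1\quad\text{for }t\le0,$$
$$T(y)=-(1+t)e+\mu(t,s)\,w.$$
Property (i) is clear. Outside the region $\{t\ge\rho,\ s\le2t\}$ we have $T(y)=y-e$, so (ii) holds there.

Inside this region, $a\le\mu\le1$, and the function $q=\mu s$ satisfies
$$\partial_sq=\mu+\frac st|\chi'|(1-a),\qquad \partial_tq=s\chi a'-\frac{s^2}{t^2}|\chi'|(1-a).$$
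Hence $\partial_sq\ge\mu>0$. Also $\partial_sq$ is bounded by an absolute constant, and $|\partial_tq|\le(2C_1+2)\,\partial_sq$. So $T$ is a diffeomorphism, and $DT$ is bounded by an absolute constant.

The vector $v$ leaves the direction of $w$ unchanged and has the components
$$\dot t=-(1+t),\qquad \dot s=\frac{(1+t)\,\partial_tq-q}{\partial_sq}.$$
Since $q/\partial_sq\le s\le2t$, both are bounded by an absolute multiple of $1+t\le\|T(y)\|$. This proves (ii).

In the situation of (iii) we have $s\le t$ and $t>2\rho$. There $T(y)=(1+t)(-e+\rho w/(2t))$, whose direction is constant along rays from the origin. Hence $v(y)=-(1+t)y/t$. □

### 3.2 A moving cap

Let $u_0=e$, and let $u_1,\dots,u_N$ be unit vectors such that no two consecutive vectors are antipodal. Let $A_j$ be the skew matrix, of norm less than $\pi$, that generates the shortest plane rotation taking $u_{j-1}$ to $u_j$. Put
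$$A(\tau)=\sum_{j=1}^N\beta'(\tau-j+1)A_j,\qquad \dot R_\tau=A(\tau)R_\tau,\quad R_0=I,\qquad u(\tau)=R_\tau e.$$
The curve $u(\tau)$ is constant for $\tau\le0$ and for $\tau\ge N$. During $[j-1,j]$ it runs along the shortest arc from $u_{j-1}$ to $u_j$.

**Lemma 3** *Let $0<\eta<\alpha\le\frac13$. There is a smooth family $(\Phi_\tau)_{\tau\in\mathbb R}$ of diffeomorphisms of the unit sphere, equal to the identity for $\tau\le-1$, with the following properties.*

*(i) $\|D\Phi_\tau\|\le5/\alpha$.*

*(ii) If $\Phi_\tau(\theta)\notin P$, then $\|D\Phi_\tau(\theta)^{-1}\|\le6$. If in addition $\tau\ge0$, then $\theta\in\operatorname{cap}(u(\tau),\alpha)$.*

*(iii) $\|\partial_\tau\Phi_\tau\|$ and $\|(D\Phi_\tau)^{-1}\partial_\tau\Phi_\tau\|$ are bounded by a number $B\ge1$ that does not depend on $u_1,\dots,u_N$.*

*(iv) Let $1\le i\le N$. The maps $\Phi_\tau$ with $\tau<i$ depend only on $u_1,\dots,u_i$. There is also a map $\Xi_i$, depending only on $u_1,\dots,u_i$, such that $\Phi_{\tau'}(\theta')=\Xi_i(\theta')$ for all $(\tau',\theta')$ near $(\tau,\theta)$ whenever*
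$$\tau\ge i,\qquad \operatorname{dist}(\theta,u(\tau))>3\alpha,\qquad \operatorname{dist}\big(\theta,u([i,N])\big)>2\eta.$$

*Proof* We first move the cap and then squeeze its complement.

*Moving.* Choose a smooth function $\zeta$ such that $\zeta(\langle\theta,u\rangle)$ equals 1 on $\operatorname{cap}(u,\eta)$ and vanishes outside $\operatorname{cap}(u,2\eta)$. Let $\Gamma_\tau$ be the flow of the field
$$\theta\mapsto\zeta(\langle\theta,u(\tau)\rangle)\,A(\tau)\theta,\qquad \Gamma_0=\mathrm{id}.$$
On $\operatorname{cap}(e,\eta)$ we have $\Gamma_\tau=R_\tau$.

Fix a diffeomorphism $E$ of the sphere that maps $\operatorname{cap}(e,\eta)$ onto $\operatorname{cap}(e,2\alpha)$ and is the identity outside $\operatorname{cap}(e,3\alpha)$. Define
$$\Delta_\tau=E\circ\Gamma_\tau^{-1}\circ\big(R_\tau E^{-1}R_\tau^{-1}\big).$$
Then $\Delta_\tau=\mathrm{id}$ for $\tau\le0$, and
$$\Delta_\tau=R_\tau^{-1}\quad\text{on }\operatorname{cap}(u(\tau),2\alpha). \tag{11}$$
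In particular, $\Delta_\tau$ maps the complement of this cap onto the complement of $\operatorname{cap}(e,2\alpha)$. The field above vanishes for $\tau\notin[0,N]$ and has $C^1$ bounds independent of the $u_j$. By Gronwall's inequality, $D\Delta_\tau$, its inverse and $\partial_\tau\Delta_\tau$ are bounded by a number $B_0$ independent of the $u_j$.

*Squeezing.* Choose $\nu\in(0,\frac1{20}]$ with $B_0\nu\pi\le\sin2\alpha$. Let $\psi$ be a smooth concave function on $[0,\pi]$ with
$$\psi(\vartheta)=\frac{9\pi}{10\alpha}\,\vartheta\quad\text{on }[0,\alpha],\qquad \psi(\vartheta)=\pi-\nu(\pi-\vartheta)\quad\text{on }[2\alpha,\pi].$$
Such a function exists because the two lines cross in $(\alpha,2\alpha)$. It satisfies $\psi(\vartheta)\ge\vartheta$ and $0<\psi'\le3/\alpha$.

For $\lambda\in[0,1]$, let $S_\lambda$ keep the meridians through $e$ and replace the angle $\vartheta$ from $e$ by $\psi_\lambda=(1-\lambda)\vartheta+\lambda\psi(\vartheta)$. Since $\psi_\lambda$ is affine near both ends, $S_\lambda$ is a smooth diffeomorphism. Its singular values are $\psi_\lambda'$ and $\sin\psi_\lambda/\sin\vartheta$. We note three estimates.

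(a) $\|DS_\lambda\|\le5/\alpha$. Indeed,
$$\sin\psi_\lambda\le\frac3\alpha\min\{\vartheta,\pi-\vartheta\}\le\frac{3\pi}{2\alpha}\sin\vartheta.$$

(b) If $\psi_\lambda(\vartheta)<3\pi/4$, then both singular values are at least $\frac16$. For the first one, either $\vartheta\le\alpha$ and $\psi_\lambda'\ge1$, or $\lambda<\frac56$ and $\psi_\lambda'\ge1-\lambda$. The second one is at least $1/\sqrt2$, because $\vartheta\le\psi_\lambda<3\pi/4$.

(c) For $\vartheta\ge2\alpha$ we have $\|DS_1\|\le\nu\pi/\sin2\alpha\le1/B_0$. Moreover, $S_1$ maps the complement of $\operatorname{cap}(e,\alpha)$ into $P$.

Now put
$$\Phi_\tau=S_{\beta(\tau+1)}\circ\Delta_\tau.$$
For $\tau\le0$, assertions (i) and (ii) follow from (a) and (b). For $\tau\ge0$, they follow from (a), (b), (c) and (11). Assertion (iii) follows from the bound $B_0$, since the maps $S_\lambda$ do not depend on the $u_j$.

The first part of (iv) is clear. For the second part, let $(\tau',\theta')$ be near $(\tau,\theta)$. The map $R_{\tau'}E^{-1}R_{\tau'}^{-1}$ fixes $\theta'$, and the field vanishes at $\theta'$ at all times between $i$ and $\tau'$. Hence $\Phi_{\tau'}(\theta')=\Xi_i(\theta')$ with $\Xi_i=S_1\circ E\circ\Gamma_i^{-1}$. □

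### 3.3 Proof of Theorem 3

Put $C=144C_0^2$. For $\kappa\le C$ there is nothing to prove. Otherwise let
$$\alpha=48C_0^2/\kappa\le\tfrac13,\qquad N=k+1.$$
Since $n\ge3$, we can choose $\eta\in(0,\alpha)$ so small that
$$\frac{4N}\eta(3\eta)^{n-1}\le(3\alpha)^{n-1}. \tag{12}$$
Draw $u_1,\dots,u_N$ independently and uniformly from the unit sphere, and take $\Phi_\tau$ and $B$ from Lemma 3. Choose $\delta>0$ with $\delta B\le1$ and $\exp(-1/\delta)\le1-\varepsilon$. For $r>0$ and $\|\theta\|=1$ define
$$\tau(r)=N+1+\delta\ln r,\qquad \Psi(r\theta)=r\,\Phi_{\tau(r)}(\theta),\qquad \Psi(0)=0.$$
The map $\Psi$ is a $C^\infty$ diffeomorphism, equal to the identity for $r\le r_0:=\exp(-(N+2)/\delta)$. Take $T$ from Lemma 2 with $\rho=r_0/3$, and put
$$h=\frac\alpha{6C_0}\,T\circ\Psi.$$
None of the constants depends on the $u_j$.

*The map $h$ satisfies (2).* In radial and tangential components,
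$$D\Psi\,(\dot r,\xi)=\big(\dot r,\ D\Phi_\tau\,\xi+\delta\dot r\,\partial_\tau\Phi_\tau\big).$$
Thus $\|D\Psi\|\le2+5/\alpha\le6/\alpha$, and so $\|Dh\|\le1$.

The Newton step of $h$ at $x=r\theta$ is $D\Psi(x)^{-1}v$, where $v=v(\Psi(x))$. For $r\le r_0$ it equals $v$. For $r>r_0$, write $v=(v_{\rm rad},v_{\rm tan})$. By Lemma 3(iii),
$$\|D\Psi^{-1}v\|\le2|v_{\rm rad}|+\|(D\Phi_\tau)^{-1}v_{\rm tan}\|.$$
If $\Phi_\tau(\theta)\in P$, then $v_{\rm tan}=0$ by Lemma 2(iii). Otherwise Lemma 3(ii) bounds the last term by $6\|v\|$. In all cases the Newton step has norm at most
$$8\|v\|\le8C_0\|T(\Psi(x))\|=\kappa\|h(x)\|.$$
So $h\in\mathcal H_n(\kappa)$.

*Blind queries.* Call the $i$-th query $x_i$ *blind* if $x_i=0$, or if $x_i=r\theta$ satisfies both of the following:

(B1) $\operatorname{dist}(\theta,u([i,N]))>2\eta$;

(B2) $\tau(r)<i$, or $\operatorname{dist}(\theta,u(\tau(r)))>3\alpha$.

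A blind query does not succeed. Indeed, suppose that $\|h(r\theta)\|\le\varepsilon\|h(0)\|$. Lemma 2(i) gives $\langle\Psi(r\theta),e\rangle\ge1-\varepsilon$. Hence $r\ge1-\varepsilon$, so $\tau(r)\ge N$, and $\Phi_{\tau(r)}(\theta)\notin P$. By Lemma 3(ii), condition (B2) fails.

By Lemma 3(iv), the germ of $h$ at a blind $i$-th query is given by a rule that involves only $x_i$ and $u_1,\dots,u_i$. The rule uses $\Phi$ if $\tau(r)<i$, and $\Xi_i$ otherwise. Consider the simulated run in which every query is answered by this rule. It agrees with the true run up to and including the first query that is not blind. In the simulated run, $x_i$ depends only on $u_1,\dots,u_{i-1}$ and on the random seed of the method.

Condition on these data. The law of $(u_i,\dots,u_N)$ is rotation invariant, so $u(\tau)$ is uniformly distributed for each fixed $\tau\ge i$. A cap of radius $\vartheta$ has probability
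$$\frac{\int_0^\vartheta\sin^{n-2}t\,dt}{\int_0^\pi\sin^{n-2}t\,dt}\le\frac{\vartheta^{n-1}/(n-1)}{2/(n-1)}=\frac12\vartheta^{n-1}.$$
Therefore (B2) fails with probability at most $\frac12(3\alpha)^{n-1}$.

The curve $u([i,N])$ consists of at most $N$ arcs of length less than $\pi$. So there are at most $4N/\eta$ fixed parameter values whose points $u(\tau)$ form an $\eta$-net of it. By (12), condition (B1) also fails with probability at most $\frac12(3\alpha)^{n-1}$.

Summing over $i\le k$, the probability that some query is not blind is at most $k(3\alpha)^{n-1}=k(C/\kappa)^{n-1}$. □

**Corollary 1** (Matching bounds) *Let $\operatorname{comp}(n,\kappa)$ be the least number of queries with which some local method, started at 0, halves the residual with probability at least $\frac12$ for every $h\in\mathcal H_n(\kappa)$. There is an absolute constant $C$ such that for $n\ge3$ and $\kappa\ge2$*
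$$\tfrac12(\kappa/C)^{n-1}\le\operatorname{comp}(n,\kappa)\le(C\kappa\log\kappa)^{n-1}\log\kappa.$$
*The same bounds hold for deterministic methods, and for the subclass of $C^\infty$ diffeomorphisms.*

*Proof* Combine Theorems 1 and 3. □

*Remark 2* The hard instances satisfy the usual qualitative assumptions. Take $Gh(x,u)=Dh(x)u$ and the straight Newton path. Then (CI) and (CA) hold at the zero, and the paths have bounded Lipschitz constants. Condition (TC) holds because $Dh$ is uniformly continuous on bounded sets. So the damped Newton method converges on each instance. Theorem 3 shows that these assumptions give no useful bound on the work.

## 4 Application to Kojima functions

Consider the program
$$\min\ \varphi(x)\quad\text{subject to}\quad Ax\in Q.$$
Here $\varphi$ has a Lipschitz gradient and need not be convex, and $Q$ is a nonempty closed convex set with projection $\Pi$. The Kojima function of the program is
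$$F(x,y)=\big(\nabla\varphi(x)+A^{\mathsf T}(y-\Pi y),\ Ax-\Pi y\big).$$
Its zeros correspond to the Karush–Kuhn–Tucker points, with multiplier $y-\Pi y$. If $Q$ is the nonpositive orthant, then $y-\Pi y=y^+$ and $\Pi y=y^-$, and we recover the function of Kojima (1980).

**Corollary 2** *Suppose that $F$ is a homeomorphism with Lipschitz constant $L$, and that its Newton path from each point $z$ has Lipschitz constant at most $K\|F(z)\|$. Put $\kappa=KL(1+\|A\|)^2$. Then the residual $\|F\|$ can be reduced by any factor $\varepsilon\in(0,\frac12]$ with $O(\kappa^2\log(1/\varepsilon))$ evaluations of $F$. The implied constant is absolute.*

*Proof* The augmented Lagrangian
$$f(x,\lambda)=\varphi(x)+\tfrac12\operatorname{dist}^2(Ax+\lambda,Q)-\tfrac12\|\lambda\|^2$$
satisfies $\nabla f(x,\lambda)=F(x,Ax+\lambda)$. The change of variables and its inverse have norm at most $1+\|A\|$. Hence $\nabla f/(L(1+\|A\|))$ is a gradient satisfying Definition 1 with the stated $\kappa$, and Proposition 2 applies. □

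The identity $\nabla f(x,\lambda)=F(x,c(x)+\lambda)$ also holds for a nonlinear $C^{1,1}$ constraint $c(x)\in Q$. By Remark 1, the constants are then needed only on bounded sets.

**Examples**

(i) (Bounded paths without a Lipschitz inverse) Let $f(x,y)=\frac12\|x\|_4^2-\frac12\|y\|_4^2$ on $\mathbb R^d\times\mathbb R^d$ with $d\ge2$. Its gradient is a positively homogeneous Lipschitz homeomorphism, so Theorem 1(ii) applies after scaling. The Hessian is singular at points arbitrarily close to the solution. So the inverse of the gradient is not Lipschitz near zero.

(ii) (The original path search needs (TC)) Take the complementarity problem with $a(x)=x$ and $b(x)=18x-20$. In the notation of Bütikofer (2008) it reads
$$F(x,y)=(x-y^+,\ 20-18x-y^-)=0.$$
The two affine pieces have determinants $-1$ and $-18$, so $F$ is a bi-Lipschitz homeomorphism. Put $z(\varrho)=(\varrho,\,20(1-\varrho))$. For $\varrho\ge1$ we have $F(z(\varrho))=\varrho\,(1,2)$. For $\varrho<1$, taking the scalar product with $(1,2)$ gives
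$$\|F(z(\varrho))\|\ge\sqrt5\,(4-3\varrho).$$

Run his algorithm with the directional derivative, memory $M=0$, backtracking factor $\sigma=\frac12$ and any Armijo constant $\gamma\in(0,1)$. Let
$$\varrho_k=\prod_{j>k}(1-4^{-j})^{-1},\qquad\text{so that}\qquad 1>1/\varrho_k\ge1-4^{-k}/3.$$
At $z(\varrho_k)$ the straight path to the Newton point is $\tau\mapsto z((1-\tau)\varrho_k)$. These paths have bounded Lipschitz constants.

For a trial step $\tau\ge2\cdot4^{-k-1}$ we have $1/\varrho_k>1-\frac34\tau$. This implies $(1-\tau)\varrho_k<1$ and $4-3(1-\tau)\varrho_k>\varrho_k$, so the step increases the residual. The next trial step, $\tau=4^{-k-1}$, is accepted and leads to $z(\varrho_{k+1})$. Starting from $z(\varrho_0)$, the iterates thus converge to $(1,0)$, where $F=(1,2)\ne0$.

So bounded paths do not replace (TC) for that algorithm, even for a strongly convex program in one variable. The search itself has to be changed.

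## 5 Summary and conclusions

For $n\ge3$ we have determined the cost of globalizing Newton's method on $\mathcal H_n(\kappa)$ up to a factor $(C\log\kappa)^n$. In the worst case, neither randomization nor derivatives of any order improve the exponent $n-1$ obtained from residual norms alone. For gradients the same hypothesis gives the bound $O(\kappa^2)$ in every dimension. We close with a comparison to other approaches.

The path searches of Ralph (1994), Bütikofer (2008) and Bütikofer and Klatte (2010) obtain convergence from approximation conditions on the model. Rates for damped Newton methods (Deuflhard 2004) involve a Lipschitz constant of the Jacobian. So do the lower bounds of Yudin and Gasnikov (2026), whose hard instances are single equations. Theorem 3 shows that some such quantitative information is needed in addition to (2).

Exponential lower bounds are known for Brouwer fixed points (Hirsch et al. 1989). They are also known for approaching approximately stationary points of scalar Lipschitz functions (Kornowski and Shamir 2022), where the construction hides a channel of descent. We use that idea, together with the technique of revealing one random direction per query (see Carmon et al. 2020). The new task in Sect. 3 is to keep the Jacobian invertible and every exact Newton step bounded, and to obtain the sharp exponent. Procedure A adapts the trapping of gradient flows by Bubeck and Mikulincer (2020) and Hollender and Zampetakis (2023) to nonsmooth functions.

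The closest results to Theorem 1(ii) are those of Su et al. (2026a, b). They prove dimension-free linear rates under uniform nondegeneracy, that is, for bi-Lipschitz gradients, using proximal merit functions. Our function $V$ is of this type and goes back to the regularized gap function of Fukushima (1992). Iteration (5) is a finite-difference form of Hamiltonian gradient descent (Abernethy et al. 2019). Our contribution here is Lemma 1, which requires a bound on the inverse only along rays through zero. Its coarea step follows an idea of Csörnyei et al. (2010).

Two questions are not settled here. First, the Jacobians of our hard instances are badly conditioned in directions that Newton's method does not use. Theorem 3 therefore says nothing about the smaller class of bi-Lipschitz maps. Second, we do not know whether the exponent 2 in Theorem 1(ii) is optimal. In high dimension, symmetric indefinite linear systems give a lower bound of order $\kappa$ for deterministic methods that use only values of $h$ (Nemirovsky 1992).
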